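# Characteristic Properties of Approximately Equivalent Structures in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a compositional model determines a family of multidimensional distributions. Independence equivalent structures determine the same family, and they share their connection sets, F-condition sets, non-trivial sets and cores.

We show that these properties can be recovered when the family is known only approximately and its variables are not given. Consider two structures over possibly different sets of finite-valued variables, each variable having at least two values. If their families, with the total variation metric, are at Gromov–Hausdorff distance less than $1/100$, then a bijection of the joint state spaces maps one family exactly onto the other. The structures are then equivalent up to renaming variables and merging those that their formal ratios do not separate. For binary variables, renaming suffices. The constant does not depend on the number of variables or of their values.

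For a prescribed bijection of the state spaces we find the optimal thresholds. If it brings every member of either family within less than one bit of Kullback–Leibler divergence of the other family, it identifies the families exactly. The same holds for total variation with the threshold $(\sqrt3-1)/2$.

*Keywords:* Equivalence problem, compositional model, Bayesian network, characteristic properties, stability

## 1. Introduction

A distribution of many variables is usually manageable only if it can be assembled from small pieces. Bayesian networks use conditional distributions attached to an acyclic directed graph (dag). Compositional models [1] use a sequence of low-dimensional distributions, joined from left to right by the *operator of composition*. The corresponding sequence of variable sets is the *structure* of the model. As the pieces vary, a structure generates a whole *family* of distributions.

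The *equivalence problem* asks when two structures over the same variables induce the same conditional independencies or, equivalently, the same family. Kratochvíl [2] proved that equivalent structures have the same connection set, F-condition set, non-trivial sets and strong core. The characterisation was completed in [3, 4], where the *formal ratio* appears as a complete invariant. For dags, the corresponding criteria are due to Verma and Pearl [5] and Studený [6].

Equality of families up to a bijection of the joint state spaces has also been studied. Görgen and Smith [8] treat it for staged trees, and Duarte, Marigliano and Sturmfels [9] characterise it by minimal Horn pairs. Sei, Aoki and Takemura [10] determine the bijections preserving a hierarchical model, under restrictions on the numbers of values. All these results assume exact equality. On the quantitative side, Rauh [11] showed that an exponential family which approximates *every* distribution within less than one bit is dense in the full simplex.

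This paper replaces exact equality by approximate agreement, with an absolute tolerance. There are two contributions, both for finite-valued variables with at least two values each.

First, we consider an arbitrary bijection of the joint state spaces, which need not respect the variables. If it matches the two families, in both directions, within less than one bit of divergence or less than $(\sqrt3-1)/2$ in total variation, then it matches them exactly (Theorem 3.10). Neither threshold can be increased, and only uniform distributions on two or four states need to be tested.

Second, we dispense with the bijection. The total variation distances between the members of a family, known up to an additive error of $1/50$, determine that family up to a bijection of the states (Theorem 3.14). They therefore determine the formal ratio and all the characteristic properties, up to renaming and an unavoidable merging of variables (Theorem 3.18 and Corollary 3.19).

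A fixed state space carries only finitely many families, so some positive tolerance exists for trivial reasons. The point is that one tolerance serves all structures and all state spaces. This is false for hierarchical log-linear models (Remark 3.15).

## 2. Notation

Let $N$ be a non-empty finite set of variables. Each $v\in N$ takes values in a finite set $\mathbf X_v$ with $|\mathbf X_v|\ge2$. We put $\mathbf X_K=\prod_{v\in K}\mathbf X_v$ and $\mathbf X=\mathbf X_N$. The elements of $\mathbf X$ are called *states*. For states $x,y$ and $K\subseteq N$, write
$$\operatorname{diff}(x,y)=\{v:x_v\ne y_v\},\qquad [x]_K=\{z\in\mathbf X:z_K=x_K\}.$$
The uniform distribution on $F\subseteq\mathbf X$ is denoted by $\nu_F$, and the point mass at $x$ by $e_x$. The symbol $\oplus$ denotes symmetric difference. Logarithms are to base 2.

The *composition* of $\pi_1(U)$ and $\pi_2(V)$ is
$$\pi_1\triangleright\pi_2=\frac{\pi_1\,\pi_2}{\pi_2^{\downarrow U\cap V}},$$
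with $0/0=0$. It is defined when the marginal $\pi_2^{\downarrow U\cap V}$ dominates $\pi_1^{\downarrow U\cap V}$. A *structure* over $N$ is a sequence $\mathcal P=K_1,\dots,K_n$ of sets, called *columns*, whose union is $N$. We put $S(K_i)=K_i\cap(K_1\cup\dots\cup K_{i-1})$ and $R(K_i)=K_i\setminus S(K_i)$.

**Definition 2.1.** The *family* $\mathcal M(\mathcal P)$ consists of all distributions $\pi_1(K_1)\triangleright\dots\triangleright\pi_n(K_n)$ that are defined, the operator being applied from left to right.

We abbreviate $\mathcal M(\mathcal P)$ to $\mathcal M$. Primes refer to a second structure $\mathcal P'$, which has its own variables $N'$ and its own state space $\mathbf X'$.

### 2.1. Induced models

Order the variables by the first column in which they occur, breaking ties arbitrarily. Let $pa(v)$ consist of the earlier variables in the first column containing $v$. This defines a dag $G$. Every dag arises in this way, from the columns $\{v\}\cup pa(v)$.

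The $i$-th composition multiplies by an arbitrary conditional distribution of $R(K_i)$ given $S(K_i)$. By the chain rule, $\mathcal M$ is therefore the set $\mathcal M(G)$ of all products
$$\pi(x)=\prod_{v\in N}\theta_v(x_v\mid x_{pa(v)})\tag{1}$$
of conditional distributions. In particular, $\mathcal M$ is compact, contains all point masses, and is the closure of its strictly positive members.

We recall the characteristic properties of [2]. The *connection set* is the skeleton of $G$. The *F-conditions* are the immoralities of $G$, that is, the configurations $a\to c\leftarrow b$ with $a,b$ non-adjacent. A set $U$ is *non-trivial* if $U\subseteq K_i$ and $U\cap R(K_i)\neq\emptyset$ for some $i$. The *strong core* consists of the maximal non-trivial sets. The *weak core* consists of the columns $K_i$ with $R(K_i)\ne\emptyset$ that differ from every $S(K_j)$ with $R(K_j)\ne\emptyset$.

We encode the formal ratio by its exponents
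$$r(K)=|\{i:K_i=K\}|-|\{i:S(K_i)=K\}|,\qquad K\subseteq N.$$
Columns with $R(K_i)\ne\emptyset$ are pairwise distinct, and the other columns contribute nothing to $r$. Hence the weak core is $\{K:r(K)>0\}$. For non-empty $U$,
$$\sum_{K\supseteq U}r(K)=\begin{cases}1&\text{if $U$ is non-trivial,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
Indeed, the sum counts the indices $i$ with $U\subseteq K_i$ and $U\not\subseteq S(K_i)$, and there is at most one such index.

The solution of the exact equivalence problem is as follows; see [3–6], and [7] for the link between factorisation and independence.

**Theorem 2.2.** *For two structures over the same variables, with the same sets of values, the following are equivalent:*

1. *they induce the same independence model;*
2. *their dags have the same skeleton and the same immoralities;*
3. *$r=r'$;*
4. *$\mathcal M=\mathcal M'$.*

Such structures are called *independence equivalent*.

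### 2.2. Distances

We use the Kullback–Leibler divergence and the total variation distance,
$$D(\pi,\rho)=\sum_x\pi(x)\log\frac{\pi(x)}{\rho(x)},\qquad d(\pi,\rho)=\sum_x(\pi(x)-\rho(x))_+=1-\sum_x\min\{\pi(x),\rho(x)\}.$$
Neither increases when the same map is applied to both distributions. For $\Delta\in\{D,d\}$, put $\Delta(\pi,\mathcal M)=\min_{\rho\in\mathcal M}\Delta(\pi,\rho)$. The two thresholds will be
$$c_D=1,\qquad c_d=\gamma=\frac{\sqrt3-1}{2}=0.366\ldots$$
Note that $\gamma^2+\gamma=1/2$.

Let $pre(v)$ be the set of variables preceding $v$ in a topological order of $G$, and let $H$ denote entropy under $\pi$. Gibbs' inequality, applied to each factor of (1), gives
$$D(\pi,\mathcal M)=\sum_vH(v\mid pa(v))-H(N)=\sum_v\bigl[H(v\mid pa(v))-H(v\mid pre(v))\bigr].\tag{3}$$
For positive $\pi$ the minimiser is unique and equals
$$\hat\pi(x)=\prod_v\pi(x_v\mid x_{pa(v)})=\prod_{K\subseteq N}\pi([x]_K)^{r(K)}.\tag{4}$$

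Families on unrelated state spaces can be compared as metric spaces.

**Definition 2.3.** A *$\delta$-matching* is a relation $\Lambda\subseteq\mathcal M\times\mathcal M'$ in which every member of either family occurs and which satisfies
$$|d(\pi,\rho)-d(\pi',\rho')|\le\delta\quad\text{for all }(\pi,\pi'),(\rho,\rho')\in\Lambda.$$
The *Gromov–Hausdorff distance* $d_{GH}(\mathcal M,\mathcal M')$ is half the infimum of all $\delta$ for which a $\delta$-matching exists.

### 2.3. Other preliminaries

Distributions defined by parity equations are classical witnesses of conditional dependence [12]. We need the smallest ones.

**Definition 2.4.** A non-empty set $F\subseteq\mathbf X$ is *admissible* if $\nu_F\in\mathcal M$. A set $F$ of two or four states is a *flat* if two values of each variable can be labelled $0$ and $1$ so that $F$ becomes an affine subspace of $\{0,1\}^N$ over the two-element field.

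Every set of two states is a flat.

**Lemma 2.5.** *If a flat $F$ is not admissible, then $\Delta(\nu_F,\mathcal M)\ge c_\Delta$ for both $\Delta=D$ and $\Delta=d$.*

*Proof.* The coordinates are affine functions on $F$. Under $\nu_F$, a coordinate is therefore either determined by a given set of coordinates or uniform on $\{0,1\}$ given each of their occurring configurations. So every term of the last sum in (3) is $0$ or $1$. As $F$ is not admissible, the term of some variable $v$ equals $1$. This proves the claim for $D$.

For this $v$, there is a function $g:\mathbf X_{pre(v)}\to\{0,1\}$ with $x_v=g(x_{pre(v)})$ on $F$. Moreover, $x_v$ is uniform given each configuration $c$ of $pa(v)$ occurring in $F$. These configurations are equally likely, and each occurs at least twice. Their number $k$ is thus $1$ or $2$. Consider the map
$$x\mapsto\bigl(x_{pa(v)},\ g(x_{pre(v)}),\ \mathbf 1[x_v=1]\bigr).$$
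The image of $\nu_F$ has mass $b=1/(2k)\ge1/4$ at $(c,0,0)$ and at $(c,1,1)$, for each of the $k$ configurations $c$.

Let $\rho^*$ be the image of any $\rho\in\mathcal M$. By (1), its last two coordinates are independent given the first, so
$$\rho^*(c,0,1)\,\rho^*(c,1,0)=\rho^*(c,0,0)\,\rho^*(c,1,1).$$
Put $A_c=\min\{b,\rho^*(c,0,0)\}$ and $B_c=\min\{b,\rho^*(c,1,1)\}$. The distance between the two images is $t=1-\sum_c(A_c+B_c)$, and
$$t\ge\sum_c\bigl(\rho^*(c,0,1)+\rho^*(c,1,0)\bigr)\ge2\sum_c\sqrt{A_cB_c}.$$
Since $(b-A_c)(b-B_c)\ge0$, it follows that
$$t^2\ge4\sum_cA_cB_c\ge4b\sum_c(A_c+B_c-b)=4b\left(\tfrac12-t\right).$$
Hence $t>1/2$ or $t^2+t\ge1/2$. In either case $d(\nu_F,\rho)\ge t\ge\gamma$. $\square$

## 3. Approximate equivalence problem

By the approximate equivalence problem we mean the question of what two structures have in common when their families are close. We first compare the families through a map between the state spaces.

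**Definition 3.1.** A *recoding* is any bijection $\varphi:\mathbf X\to\mathbf X'$. It acts on distributions by $(\varphi\pi)(\varphi x)=\pi(x)$. It is *exact* if $\varphi\mathcal M=\mathcal M'$.

**Example 3.2.** Let $\mathcal P=\mathcal P'=\{a,b\},\{b,c\}$ with binary variables. The family consists of the distributions in which $a$ and $c$ are independent given $b$. Exchanging the values of $a$ and $c$ only in the states with $b=1$ is an exact recoding. Thus even an exact recoding need not map variables to variables.

### 3.1. Characteristic properties

A recoding need not map flats to flats, so Lemma 2.5 cannot be applied to all of them directly. We instead derive two properties that can be expressed without reference to the variables: the *state graph* and the set of *terminal pairs*.

#### 3.1.1. State graph

**Definition 3.3.** The *state graph* has vertex set $\mathbf X$. Distinct states are adjacent, written $x\sim y$, if $\{x,y\}$ is admissible. A *square* is a quadruple $(x,y,w,z)$ of distinct states with $x\sim y\sim w\sim z\sim x$, $x\not\sim w$ and $y\not\sim z$.

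A *source* of a set $W\subseteq N$ is an element of $W$ with no parent in $W$. Let $s(W)$ be the number of sources. Every non-empty set has at least one.

**Lemma 3.4.** *We have $x\sim y$ if and only if $s(\operatorname{diff}(x,y))=1$.*

*Proof.* Let $x\neq y$. Under $\nu_{\{x,y\}}$, the entropy $H(v\mid pa(v))$ is $1$ if $v$ is a source of $\operatorname{diff}(x,y)$, and $0$ otherwise. By (3), $D(\nu_{\{x,y\}},\mathcal M)=s(\operatorname{diff}(x,y))-1$. $\square$

#### 3.1.2. Terminal pairs

Next we single out the variables that can be moved to the end of the structure. Removing such variables is the idea behind the algorithm of Dor and Tarsi [13].

**Definition 3.5.** A variable $v$ is *terminal* if

- (T1) there is no immorality $v\to c\leftarrow b$;
- (T2) any two non-adjacent neighbours of $v$ are both parents of $v$.

Let $T$ be the set of terminal variables. The connected components $T_1,\dots,T_m$ of the skeleton restricted to $T$ are the *terminal blocks*. Distinct states $x,y$ form a *terminal pair* if $\operatorname{diff}(x,y)$ lies in one terminal block.

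These notions depend only on the skeleton and the immoralities. A variable without children is terminal, so $T\neq\emptyset$.

**Example 3.6.** The structure $\{a,b\},\{b,c\}$ has the terminal blocks $\{a\}$ and $\{c\}$. The structure $\{a\},\{b\},\{a,b,c\}$ has the single terminal block $\{c\}$.

**Lemma 3.7.** *Each block $T_j$ is complete, and its variables have the same set $B_j\subseteq N\setminus T$ of neighbours outside $T_j$. Directing all edges between $B_j$ and $T_j$ towards $T_j$, for every $j$, gives a dag with the same skeleton and immoralities.*

*Proof.* Let $u,v\in T$ be adjacent. If $b\neq u$ were adjacent to $v$ but not to $u$, then (T2) would give an immorality $u\to v\leftarrow b$, contrary to (T1) for $u$. So $u$ and $v$ have the same closed neighbourhood. This proves the first assertion.

The new graph is acyclic, because no arrow leaves a block and all arrows inside the blocks and inside $N\setminus T$ are unchanged. Immoralities inside $N\setminus T$ are also unchanged.

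No immorality has a parent in $T$. In the old dag this is (T1). In the new dag it holds because a variable of $T_j$ has children only in $T_j$. Finally, in both dags the immoralities with a given centre in $T_j$ correspond exactly to the non-adjacent pairs in $B_j$. $\square$

By Theorem 2.2 we may, and from now on do, use this new dag. Then $\mathcal M$ consists of the distributions
$$\pi(x)=\bar\pi(x_{N\setminus T})\prod_{j=1}^m\kappa_j(x_{T_j}\mid x_{B_j}),\qquad\bar\pi\in\bar{\mathcal M}:=\mathcal M(G-T),\tag{5}$$
where the $\kappa_j$ are arbitrary conditional distributions. If $T=N$, then $\bar{\mathcal M}$ consists of the only distribution on a one-point space.

**Lemma 3.8.** *Let $x\neq y$ with $\operatorname{diff}(x,y)\subseteq T_j$. Then $x\sim y$. Let $z\ne y$ be adjacent to $x$.*

1. *We have $z\not\sim y$ if and only if $z$ agrees with $x$ on $T_j\cup B_j$.*
2. *In that case there is exactly one square $(x,y,w,z)$. Its vertex $w$ agrees with $y$ on $T_j$ and with $z$ elsewhere, and the set $\{x,y,w,z\}$ is admissible.*

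*Proof.* For every $W\subseteq N$,
$$s(W)=s(W\setminus T_j)+\mathbf 1[W\cap T_j\ne\emptyset,\ W\cap B_j=\emptyset].\tag{6}$$
In particular, $x\sim y$.

Put $U=\operatorname{diff}(x,z)\setminus T_j=\operatorname{diff}(y,z)\setminus T_j$. If $U$ is empty or meets $B_j$, then (6) gives $z\sim y$, and $z$ differs from $x$ on $T_j\cup B_j$. Otherwise $z\sim x$ forces $s(U)=1$ and $z_{T_j}=x_{T_j}$. Then $s(\operatorname{diff}(y,z))=2$. This proves part 1.

Let $(x,y,w,z)$ be a square. By part 1, with $x$ and $y$ exchanged, $w$ agrees with $y$ on $T_j\cup B_j$. So $w$ and $z$ differ on $T_j$ and agree on $B_j$. By (6), $w\sim z$ forces them to agree outside $T_j$. Conversely, (6) shows that this $w$ does complete a square.

The uniform distribution on the square is a product of two factors. One is uniform on the restrictions of $x$ and $z$ to $N\setminus T_j$, and it belongs to $\mathcal M(G-T_j)$ because $s(U)=1$. The other is a distribution of the complete block $T_j$. The product has the form (1). $\square$

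The converse is the main step of the paper. It asks for admissibility only of squares that are flats, which is what Lemma 2.5 can supply.

**Lemma 3.9.** *Let $x\sim y$. Suppose that, for every $z\ne y$ with $z\sim x$ and $z\not\sim y$, there is exactly one square $(x,y,w,z)$, and that its vertex set is admissible whenever it is a flat. Then $x,y$ is a terminal pair.*

*Proof.* Let $W=\operatorname{diff}(x,y)$ and let $a$ be its only source. Every other element of $W$ is a descendant of $a$.

Label $x_v$ by $0$ for every $v$. Give the label $1$ to $y_v$ if $v\in W$, and to any value other than $x_v$ if $v\notin W$. Identify a set $Z\subseteq N$ with the state that equals $1$ on $Z$ and $0$ elsewhere. Then $x=\emptyset$, $y=W$, and $\operatorname{diff}(Z,Z')=Z\oplus Z'$.

Call $Z$ a *test set* if $s(Z)=1$ and $s(W\oplus Z)\ge2$. For a test set, $(\emptyset,W,W\oplus Z,Z)$ is a square and its vertices form a flat. By assumption, it is the only square with these $x,y,z$, and it is admissible.

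By (3), the uniform distribution on this square satisfies $\sum_vH(v\mid pa(v))=2$. If $v$ is a source of any of $W$, $Z$, $W\oplus Z$, then $v$ is not determined by its parents on the square, so $H(v\mid pa(v))=1$. There are thus at most two such variables, and $W\oplus Z$ already has two sources. Hence the sources of $W$ and of $Z$ belong to $W\oplus Z$. In other words:

$(\ast)$ *If $Z$ is a test set, then $a\notin Z$ and the source of $Z$ is not in $W$.*

*Step 1: $W$ is complete.* Assume $|W|\geq2$. By $(\ast)$, no subset of $W$ is a test set. Thus
$$A\subsetneq W,\ s(A)=1\quad\Longrightarrow\quad s(W\setminus A)=1.\tag{7}$$
In particular, $s(W\setminus\{a\})=1$.

Take $v\in W\setminus\{a\}$, and let $A$ consist of the elements of $W\setminus\{a\}$ that precede $v$ in a topological order. If $A\ne\emptyset$, its sources are sources of $W\setminus\{a\}$, so $s(A)=1$ and (7) gives $s(W\setminus A)=1$. The last equality also holds if $A=\emptyset$. Hence $v$ has a parent in $W\setminus A$, which can only be $a$.

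So $a$ is a parent of every other element of $W$. For distinct $v,v'\in W\setminus\{a\}$, applying (7) to $A=W\setminus\{v,v'\}$ now shows that $v$ and $v'$ are adjacent.

Let $B$ be the set of variables outside $W$ that are parents of $a$ or have a parent in $W$. By acyclicity, these two alternatives exclude each other.

*Step 2: each $b\in B$ is adjacent to all of $W$.* Suppose that $b$ is not adjacent to $u\in W$, and put $Z=\{b\}\cup(W\setminus\{u\})$. Then $W\oplus Z=\{b,u\}$ has two sources.

If $b$ is a parent of $a$, then $u\neq a$, so $a\in Z$, and $b$ is the only source of $Z$. If $b$ has a parent in $W$, this parent is not $u$. Then $Z$ has a single source, which lies in the complete set $W\setminus\{u\}$. Both cases contradict $(\ast)$.

*Step 3: no $b\notin W\cup B$ has a common child with an element of $W$.* The set $Z=\{b\}$ is a test set, because $a$ and $b$ are sources of $W\cup\{b\}$. Suppose that $c$ is a common child. Then $c$ is a proper descendant of both $a$ and $b$. Put $V=(W\cup\{b\})\oplus\{c\}$.

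Both $a$ and $b$ are sources of $V$. The set $V\oplus W=\{b,c\}$ has one source. So does $V\oplus Z=W\oplus\{c\}$: it is either a non-empty complete set, or $W$ with a child added. Hence $(\emptyset,W,V,Z)$ is a square with $V\ne W\oplus Z$. This contradicts uniqueness.

It follows that a variable $b\notin W\cup B$ has no neighbour in $W$. Indeed, it has no parent in $W$ and is not a parent of $a$, and any other child of $b$ in $W$ would be a common child of $b$ and $a$. Each $v\in W$ therefore has exactly the neighbours $(W\setminus\{v\})\cup B$. Step 3 now gives (T1) for $v$.

*Step 4: each $v\in W$ satisfies (T2).* By Steps 1 and 2, two non-adjacent neighbours $b,b'$ of $v$ both lie in $B$. Put $Z=W\cup\{b,b'\}$. Since $s(W\oplus Z)=2$ and $a\in Z$, condition $(\ast)$ forces $s(Z)\ge2$.

If neither $b$ nor $b'$ is a parent of $a$, the only source of $Z$ is $a$. If exactly one of them is, it is the only source. So both are parents of $a$, and neither has a parent in $W$. As they are adjacent to $v$, both are parents of $v$.

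Thus $W$ is a complete set of terminal variables, and it lies in one terminal block. $\square$

### 3.2. Approximate recodings

We can now remove the terminal blocks of both structures simultaneously and argue by induction. The error does not grow during this process.

**Theorem 3.10.** *Let $\Delta\in\{D,d\}$, and let $\varphi:\mathbf X\to\mathbf X'$ be a recoding. Suppose that*
$$\Delta(\nu_{\varphi(F)},\mathcal M')<c_\Delta\qquad\text{and}\qquad\Delta(\nu_{\varphi^{-1}(F')},\mathcal M)<c_\Delta\tag{8}$$
*for all admissible sets $F\subseteq\mathbf X$ and $F'\subseteq\mathbf X'$ of two or four states. Then $\varphi$ is exact.*

*Proof.* We use induction on $|\mathbf X|$, allowing an empty set of variables as the trivial case $|\mathbf X|=1$. Let $|\mathbf X|>1$.

*The recoding preserves terminal pairs.* All pairs of states are flats. By (8) and Lemma 2.5, $\varphi$ is therefore an isomorphism of the state graphs.

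Let $x,y$ be a terminal pair. By Lemma 3.8, the pair $\varphi x,\varphi y$ has the uniqueness property required in Lemma 3.9. Each square concerned is the image of an admissible square. If it is a flat, then (8) and Lemma 2.5 show that it is admissible. So $\varphi x,\varphi y$ is a terminal pair. The same argument applies to $\varphi^{-1}$.

*The hypothesis passes to the remaining variables.* Two states are joined by a chain of terminal pairs exactly when they agree on $N\setminus T$. Hence $\varphi$ induces a bijection
$$\bar\varphi:\mathbf X_{N\setminus T}\to\mathbf X'_{N'\setminus T'},\qquad\bar\varphi(x_{N\setminus T})=(\varphi x)_{N'\setminus T'}.$$
Fix $t\in\mathbf X_T$. Let $\bar F$ be a set of two or four states that is admissible for $\bar{\mathcal M}$. By (5), $F=\bar F\times\{t\}$ is admissible for $\mathcal M$. Marginalisation to $N'\setminus T'$ sends $\nu_{\varphi(F)}$ to $\nu_{\bar\varphi(\bar F)}$ and $\mathcal M'$ onto $\bar{\mathcal M}'$. Therefore
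$$\Delta(\nu_{\bar\varphi(\bar F)},\bar{\mathcal M}')\le\Delta(\nu_{\varphi(F)},\mathcal M')<c_\Delta .$$
The opposite direction is symmetric. As $T\ne\emptyset$, the induction hypothesis gives $\bar\varphi\bar{\mathcal M}=\bar{\mathcal M}'$.

*These data determine the family.* We claim that a positive distribution $\pi$ belongs to $\mathcal M$ if and only if

- (a) its marginal on $N\setminus T$ belongs to $\bar{\mathcal M}$, and
- (b) $\pi(x)\pi(w)=\pi(y)\pi(z)$ for every square $(x,y,w,z)$ in which $x,y$ is a terminal pair.

Necessity follows from (5) and Lemma 3.8.

For sufficiency, let $x,y$ differ only on $T_j$. Change one coordinate outside $T_j\cup B_j$ to the same new value in both states. By Lemmas 3.4 and 3.8, the two old and two new states form a square. By (b), the ratio $\pi(y)/\pi(x)$ is unaffected by this change. It therefore depends only on $x_{T_j}$, $y_{T_j}$ and $x_{B_j}$.

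Replacing $x_{T_j}$ by $t_{T_j}$ one block at a time, we obtain
$$\pi(x)=\pi(x_{N\setminus T},t)\prod_jh_j(x_{T_j},x_{B_j})$$
with positive functions $h_j$. Normalising each $h_j$ over $x_{T_j}$ and using (a) gives (5). This proves the claim.

Both $\varphi$ and $\varphi^{-1}$ preserve (a) and (b). So $\varphi$ maps the positive members of $\mathcal M$ onto those of $\mathcal M'$. Taking closures completes the proof. $\square$

The following example shows that both thresholds are optimal, even if (8) is imposed on all members of the two families. It also shows that three states would not suffice.

**Example 3.11.**

1. Let $\mathcal P=\{a\},\{b\}$ and $\mathcal P'=\{a,b\}$, with binary variables and $\varphi$ the identity. Then $\mathcal M\subsetneq\mathcal M'$. For every $\pi\in\mathcal M'$, the divergence $D(\pi,\mathcal M)$ is the mutual information of $a$ and $b$, which is at most $1$.

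2. Take the structure from Example 3.2. Write states in the order $abc$, and put
$$L_1=\{000,101\},\quad L_2=\{100,001\},\quad L_3=\{010,111\},\quad L_4=\{110,011\}.$$
Let $m_i$ be the product of the two probabilities in $L_i$. The family $\mathcal M$ is given by $m_1=m_2$, $m_3=m_4$. Let $\varphi$ be an involution that exchanges $L_2$ with $L_3$ and fixes the other states. Then $\varphi\mathcal M=\varphi^{-1}\mathcal M$ is given by $m_1=m_3$, $m_2=m_4$. It contains $\nu_{L_1\cup L_3}\notin\mathcal M$, so $\varphi$ is not exact.

   Nevertheless, $d(\pi,\mathcal M)\le\gamma$ for every $\pi\in\varphi\mathcal M$. By symmetry, assume $m_1=m_3=g^2\ge m_2=m_4$. If $g=0$, then $\pi\in\mathcal M$. Otherwise $0<g\le1/4$, since $L_1$ and $L_3$ each have mass at least $2g$.

   Decrease the smaller entry in $L_1$ by an amount $\mu\le g$ so that $m_1=m_2$. Let $\alpha\ge g\ge\beta$ be the entries in $L_3$, and put $\ell=\min\{\beta,\gamma-\mu\}$. For $0\le t\le1$, subtract $t\ell$ from $\beta$ and add $t(\mu+\ell)/2$ to both entries in $L_4$. At $t=0$ we have $m_3\ge m_4$. At $t=1$, either $m_3=0$, or $\mu+\ell=\gamma$ and
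$$m_3=g^2-\alpha\ell\le2g^2-g\gamma\le\frac18-\frac\gamma4=\frac{\gamma^2}4\le m_4.$$
   So $m_3=m_4$ for some $t$. The resulting vector has total mass $1-(1-t)\mu\le1$, and normalising it decreases no entry. We obtain a member of $\mathcal M$ within distance $\mu+\ell\le\gamma$ of $\pi$.

3. For the recoding in part 2, a distribution supported on at most three states has at most one non-zero $m_i$. It belongs to $\mathcal M$ exactly when all $m_i$ vanish, and the same is true for $\varphi\mathcal M$. Such distributions cannot detect that $\varphi$ is not exact.

**Remark 3.12.** For an exponential family compared with the full simplex, the threshold of one bit is due to Rauh [11]. In Theorem 3.10 both families may be proper subsets of the simplex, neither has to be log-linear, and no inclusion between them is assumed.

### 3.3. Approximate isometries

Suppose now that no recoding is given. We construct one by recognising point masses from distances alone, a usual first step in the study of isometries of spaces of measures [14]. Here the recognition must be stable, independent of the dimension, and carried out inside $\mathcal M$.

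For $\pi\in\mathcal M$, put
$$\eta(\pi)=\sup_{\rho,\tilde\rho\in\mathcal M}\bigl[d(\rho,\tilde\rho)-\max\{d(\pi,\rho),d(\pi,\tilde\rho)\}\bigr]\ \geq 0.$$

**Lemma 3.13.** *Every point mass satisfies $\eta(e_x)=0$. Conversely, if $\pi\in\mathcal M$ and $\eta(\pi)\le1/25$, then $\pi(x)\ge1-\frac54\eta(\pi)$ for some state $x$.*

*Proof.* We have $d(e_x,\rho)=1-\rho(x)$ and $d(\rho,\tilde\rho)\le1-\min\{\rho(x),\tilde\rho(x)\}$. This gives the first assertion.

For the second, write $\pi$ as in (1) and number the variables in a topological order. Choose $x_1,x_2,\dots$ successively so that $x_i$ is a most probable value of the vector $\vartheta_i=\theta_i(\cdot\mid x_{pa(i)})$. Put
$$\varepsilon_i=1-\vartheta_i(x_i),\qquad t_k=\varepsilon_1+\dots+\varepsilon_k,\qquad E_k=[x]_{\{1,\dots,k\}}.$$
Then $\pi(E_k)=\prod_{i\le k}(1-\varepsilon_i)\ge1-t_k$. Replacing some of the vectors $\vartheta_i$ by other probability vectors keeps the distribution in $\mathcal M$. We use two such modifications.

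First, suppose $t_k\le1/2$. For all $i\le k$, replace $\vartheta_i$ by $e_{x_i}$ to obtain $\rho$, and by $2\vartheta_i-e_{x_i}$ to obtain $\tilde\rho$. A single replacement moves the vector by $\varepsilon_i$, and hence the joint distribution by at most $\varepsilon_i$. So $\rho$ and $\tilde\rho$ are within $t_k$ of $\pi$. Moreover,
$$\rho(E_k)=1,\qquad\tilde\rho(E_k)=\prod_{i\le k}(1-2\varepsilon_i)\le \exp(-2t_k)\le1-2t_k+2t_k^2 .$$
Consequently,
$$\eta(\pi)\ge t_k(1-2t_k)\qquad\text{if }t_k\le1/2.\tag{9}$$

Second, for any $k$ there is a set $A\subseteq\mathbf X_k$ with $\min\{\varepsilon_k,1/3\}\le\vartheta_k(A)\le1/2$. If $\vartheta_k(x_k)\ge1/3$, take the less probable of $\{x_k\}$ and its complement. Otherwise, collect values until their mass first reaches $1/3$. This mass is below $2/3$, and we take the less probable of the collected set and its complement.

Replace only $\vartheta_k$, by $\vartheta_k(\cdot\mid A^c)$ to obtain $\rho$, and by $2\vartheta_k-\vartheta_k(\cdot\mid A^c)$ to obtain $\tilde\rho$. The latter vector is non-negative because $\vartheta_k(A)\le1/2$. Now $\pi=(\rho+\tilde\rho)/2$, so $d(\rho,\tilde\rho)=2d(\pi,\rho)=2d(\pi,\tilde\rho)$. The event $\{z\in E_{k-1}:z_k\in A\}$ has probability zero under $\rho$. Hence
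$$\eta(\pi)\ge d(\pi,\rho)\ge(1-t_{k-1})\min\{\varepsilon_k,1/3\}.\tag{10}$$

We show by induction that $t_k\le\frac54\eta(\pi)\le1/20$, starting from $t_0=0$. If $t_{k-1}\le1/20$, then (10) gives $\varepsilon_k\le\frac{20}{19}\cdot\frac1{25}<\frac1{20}$. Thus $t_k\le1/10$, and (9) gives $\eta(\pi)\ge\frac45t_k$. The case $k=|N|$ proves the lemma. $\square$

**Theorem 3.14.** *Let $\Lambda$ be a $\delta$-matching of $\mathcal M$ and $\mathcal M'$ with $\delta\le1/50$. Then there is an exact recoding $\varphi:\mathbf X\to\mathbf X'$ such that*
$$|\pi(x)-\pi'(\varphi x)|\le4\delta\qquad\text{for all }(\pi,\pi')\in\Lambda\text{ and }x\in\mathbf X.\tag{11}$$

*Proof.* For each $x\in\mathbf X$, choose $\pi'_x$ with $(e_x,\pi'_x)\in\Lambda$. Matching arbitrary $\rho',\tilde\rho'\in\mathcal M'$ with members of $\mathcal M$ shows that
$$\eta(\pi'_x)\le\eta(e_x)+2\delta=2\delta\le1/25.$$
By Lemma 3.13, there is a state $\varphi x$ with $d(\pi'_x,e_{\varphi x})\le3\delta$. For $(\pi,\pi')\in\Lambda$, we obtain
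$$|\pi(x)-\pi'(\varphi x)|=|d(\pi,e_x)-d(\pi',e_{\varphi x})|\le\delta+3\delta,$$
which is (11).

Symmetrically, there is a map $\psi:\mathbf X'\to\mathbf X$ with $|\pi(\psi x')-\pi'(x')|\le4\delta$. Applying both estimates to $(e_x,\pi'_x)$ gives $e_x(\psi\varphi x)\ge1-8\delta>0$, so $\psi\varphi x=x$. Likewise $\varphi\psi$ is the identity. Thus $\varphi$ is a recoding.

Let $F$ be admissible with $|F|\le4$, and choose $\pi'$ with $(\nu_F,\pi')\in\Lambda$. By (11),
$$d(\nu_{\varphi(F)},\pi')=\sum_{x\in F}\bigl(\nu_F(x)-\pi'(\varphi x)\bigr)_+\le16\delta\le0.32<\gamma .$$
The same estimate holds for $\varphi^{-1}$. By Theorem 3.10, $\varphi$ is exact. $\square$

Taking $\delta=0$, we see that every total variation isometry of $\mathcal M$ onto $\mathcal M'$ is induced by a recoding.

**Remark 3.15.** No such tolerance exists for hierarchical log-linear models. For $n\ge2$, let $\mathcal H_n$ be the closure of the model on $\{0,1\}^n$ without the $n$-way interaction. Its positive members are those for which the product of the probabilities of even states equals the product for odd states.

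Any distribution vanishing at one even and one odd state belongs to $\mathcal H_n$. To approximate it, make all other entries positive, choose these two entries small and satisfying the equation, and normalise. Deleting the least probable even state and the least probable odd state therefore shows that every distribution is within total variation distance $2^{1-n}$ of $\mathcal H_n$. Yet no recoding maps $\mathcal H_n$ onto the full simplex.

### 3.4. Column approach

It remains to translate the existence of an exact recoding into a statement about columns. One ambiguity cannot be avoided: a column of two binary variables and a column of one four-valued variable both generate all distributions on four states. We therefore group variables, as is done with pseudofactors in [10].

**Definition 3.16.** Let $\mathcal S=\{K:r(K)\ne0\}$. The *atoms* of $\mathcal P$ are the classes of variables that belong to exactly the same members of $\mathcal S$. Structures $\mathcal P$ and $\mathcal P'$ are *similar* if there is a bijection $\sigma$ between their atoms such that $|\mathbf X_A|=|\mathbf X'_{\sigma A}|$ for every atom $A$, and $r(K)=r'(\sigma K)$ for every union $K$ of atoms.

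The next proof begins with the unique factorisation argument that underlies the uniqueness of minimal Horn pairs [9, 15].

**Lemma 3.17.** *An exact recoding exists if and only if $\mathcal P$ and $\mathcal P'$ are similar.*

*Proof.* Let $\varphi$ be exact, and fix a state $x$. Recodings preserve $D$, so $\widehat{\varphi\pi}=\varphi\hat\pi$ for every positive $\pi$. By (4),
$$\prod_{K\in\mathcal S}\pi([x]_K)^{r(K)}=\prod_{K'\in\mathcal S'}\pi\bigl(\varphi^{-1}([\varphi x]_{K'})\bigr)^{r'(K')}.$$
Both sides are homogeneous of degree zero, so this is an identity of rational functions in the entries of $\pi$. Every variable has at least two values, so the linear forms on either side are pairwise non-proportional. Unique factorisation gives a bijection $\tau:\mathcal S\to\mathcal S'$ with
$$r'(\tau K)=r(K),\qquad\varphi([x]_K)=[\varphi x]_{\tau K}.$$

For $\mathcal B\subseteq\mathcal S$, let $A_{\mathcal B}$ be the set of variables that lie in all members of $\mathcal B$ and in no other member of $\mathcal S$. The non-empty sets $A_{\mathcal B}$ are the atoms. For every $\mathcal A\subseteq\mathcal S$,
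$$\Bigl|\bigcap_{K\in\mathcal S\setminus\mathcal A}[x]_K\Bigr|=\prod_{\mathcal B\subseteq\mathcal A}|\mathbf X_{A_{\mathcal B}}|,$$
where an empty intersection means $\mathbf X$. The left side is preserved by $\varphi$. Induction on $|\mathcal A|$ therefore gives $|\mathbf X_{A_{\mathcal A}}|=|\mathbf X'_{A'_{\tau\mathcal A}}|$. This number equals $1$ exactly when the sets of variables are empty. So $\sigma A_{\mathcal A}=A'_{\tau\mathcal A}$ defines a bijection of atoms. It satisfies $\sigma K=\tau K$ for $K\in\mathcal S$, and the structures are similar.

Conversely, given $\sigma$, choose a bijection $\mathbf X_A\to\mathbf X'_{\sigma A}$ for each atom, and let $\varphi$ be their product. By (4), $\widehat{\varphi\pi}=\varphi\hat\pi$ for positive $\pi$. A positive $\pi$ belongs to $\mathcal M$ exactly when $\pi=\hat\pi$. Taking closures, we get $\varphi\mathcal M=\mathcal M'$. $\square$

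We can now collect the results.

**Theorem 3.18.** *Let $\mathcal P$ and $\mathcal P'$ be structures over possibly different finite sets of finite-valued variables, each variable having at least two values. The following are equivalent:*

1. *$d_{GH}(\mathcal M,\mathcal M')<1/100$;*
2. *some recoding satisfies (8) for Kullback–Leibler divergence, with threshold one bit;*
3. *some recoding satisfies (8) for total variation, with threshold $(\sqrt3-1)/2$;*
4. *an exact recoding exists;*
5. *$\mathcal P$ and $\mathcal P'$ are similar.*

*Proof.* Condition 4 clearly implies conditions 1, 2 and 3. Condition 1 implies 4 by Theorem 3.14. Each of conditions 2 and 3 implies 4 by Theorem 3.10. Conditions 4 and 5 are equivalent by Lemma 3.17. $\square$

**Corollary 3.19.** *Suppose that $d_{GH}(\mathcal M,\mathcal M')<1/100$, and let $\sigma$ be a bijection of atoms as in Definition 3.16.*

1. *If $U\subseteq N$ and $U'\subseteq N'$ meet exactly the corresponding atoms, then $U$ is non-trivial if and only if $U'$ is.*
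2. *The map $\sigma$ carries the strong core onto the strong core, and the weak core onto the weak core.*
3. *Suppose also that all variables of both structures have the same number of values, or that each has a prime number of values. Then a bijection $N\to N'$ turns $\mathcal P$ into a structure independence equivalent with $\mathcal P'$. In particular, it preserves the connection set and the F-condition set.*

*Proof.* By (2), non-triviality of $U$ is determined by $r$ and the atoms that $U$ meets. This proves part 1. It also shows that maximal non-trivial sets are unions of atoms and correspond under $\sigma$. The weak core is $\{K:r(K)>0\}$, so part 2 follows.

Under either assumption of part 3, the equality $|\mathbf X_A|=|\mathbf X'_{\sigma A}|$ gives a bijection $A\to\sigma A$ that preserves numbers of values. Together, these bijections carry $r$ to $r'$. Theorem 2.2 completes the proof. $\square$

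**Remark 3.20.** Suppose that the two structures have the same variables and the same sets of values. If the identity recoding satisfies (8), Theorems 3.10 and 2.2 show that they are independence equivalent, with no renaming or merging. The necessary conditions of [2, Corollaries 3.12, 3.18, 3.27 and Lemma 3.24] are the case in which all distances in (8) are zero.

## 4. Conclusion

The characteristic properties of a structure can be recovered from much less than its independence model. For finite-valued variables with at least two values, it is enough to know the total variation distances within its family up to an absolute error. These distances determine the formal ratio up to renaming and merging variables within atoms. Since every dag is the dag of a structure, the same results hold for discrete Bayesian networks.

The thresholds for exactness of a prescribed recoding are optimal. We do not claim this for the constant $1/100$, and the best constant in condition 1 of Theorem 3.18 remains to be found.
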